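# Stability of the padding step for high-dimensional BEKK volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient matrices of a BEKK-ARCH model can be estimated by fitting its vech form and then padding the fitted matrix back to a sum of Kronecker products. The existing theory assumes that padding enlarges the Frobenius error by at most a constant. This paper asks whether padding has that property, and shows that it does not. Near every model with $N$ assets and at most $N$ components there are valid vech matrices for which every nuclear-norm padding multiplies the error by at least $cN^{1/20}$. Under a stable rank condition the factor is at most $12\sqrt N$, and for valid inputs with $s\le\log_2N$ errors per row its exact order is $\sqrt s$. In the operator norm, by contrast, positive semidefinite padding is stable with an absolute constant. This holds for every one-component model, and for $K$ components under a stable rank condition of optimal order. It yields error bounds for the coefficient matrices and correct selection of their number without any assumption on the padding error.

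## 1 Introduction

The BEKK model of Engle and Kroner (1995) is a standard description of conditional covariances, because its parametrization keeps them positive definite. Its likelihood is hard to maximize when the number of assets $N$ is large. The vech form of the model is linear and much easier to estimate, but it merges pairs of BEKK coefficients, which must then be separated.

Chen, Lin and Zhu (2025) built a scalable method on this idea. They estimate the vech matrix by truncated, penalized least squares. They then separate the merged coefficients by minimizing a nuclear norm or a top-eigenvalue (TE) loss, a step they call padding. Their guarantees for the coefficient matrices and for the number of components rest on their Assumption 3, that padding enlarges the Frobenius error by at most a constant factor. The assumption is supported by simulations but is not proved. This leaves two questions:

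- **(Q1)** (amplification) By how much can padding enlarge an error in the vech matrix?
- **(Q2)** (recovery) Can the coefficient matrices and their number be recovered without such an assumption?

Earlier work related to (Q2) concerns exact data. Engle and Kroner (1995) gave identification conditions. Scherrer and Ribarits (2007) connected the vech and BEKK parametrizations through semidefinite programming, and Stelzer (2008) studied which vech models have a BEKK form. In algebraic terms, a BEKK representation is a positive semidefinite Gram matrix of a biquadratic form (Choi, Lam and Reznick, 1995). Uniqueness of Gram matrices was studied by Taveira Blomenhofer (2023). To our knowledge, this literature gives no perturbation bounds that are uniform in $N$.

For (Q1), the closest results concern Hurwitz's problem on sums of squares. The Hurwitz–Radon identities (see Shapiro, 2000) give the form $\|x\|^2\|y\|^2$ a positive semidefinite Gram matrix that is larger than its coefficient array by a factor of order $\sqrt{\log N}$. However, the identity matrix is also a Gram matrix of this form, so a good choice of padding avoids the loss. The shorter identities of Hrubeš (2024) have complex coefficients and do not define BEKK models.

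This paper makes three contributions. First, we show that the worst-case amplification is polynomial in $N$, whichever minimizer is chosen, and we find its exact order for sufficiently sparse errors. The lower bound builds on the observation of Elphick and Linz (2023) that certain graphs from finite geometry carry almost all of their squared spectrum on negative eigenvalues. We use a binary code to transfer this effect to BEKK models. Second, we prove a dimension-free bound in the operator norm. Third, we use that bound to answer (Q2) for a convex estimator.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The relation $M\succeq0$ means that $M$ is positive semidefinite (PSD). The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. An $N\times N$ matrix $A$ is identified with the vector $a\in\mathbb R^N\otimes\mathbb R^N$ with coordinates $a_{iu}=A[i,u]$. Thus $S\otimes T$ acts by $A\mapsto SAT^{\rm T}$.

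## 2 Methodology

### 2.1 BEKK-ARCH model and its Gram matrix

Padding is done separately at each lag, so we fix one lag and omit its index. For a lagged return $r$, this lag contributes $\sum_{k=1}^KA_krr^{\rm T}A_k^{\rm T}$ to the conditional covariance. Its *Gram matrix* is
$$M=\sum_{k=1}^Ka_ka_k^{\rm T},$$
which is a rearrangement of $\sum_kA_k\otimes A_k$.

Let $d=N(N+1)/2$. For a symmetric $N^2\times N^2$ matrix $M$, define $\mathcal V(M)\in\mathbb R^{d\times d}$, for $i\ge j$ and $u\ge v$, by
$$\mathcal V(M)[ij,uv]=\begin{cases}M[iu,jv]+M[iv,ju],&u>v,\\ M[iu,ju],&u=v.\end{cases}\tag{1}$$
For a Gram matrix, $\operatorname{vech}(\sum_kA_krr^{\rm T}A_k^{\rm T})=\mathcal V(M)\operatorname{vech}(rr^{\rm T})$. Hence $\mathcal V(M)$ is the coefficient matrix of the vech form.

A *padding* of $\Phi\in\mathbb R^{d\times d}$ is a symmetric $M$ with $\mathcal V(M)=\Phi$. Up to the ordering of coordinates, the paddings are the matrices $\mathcal R(\mathcal H(\Phi,W))$ of Chen, Lin and Zhu (2025). We call $\Phi$ *admissible* if it has a PSD padding, that is, if it comes from a BEKK model.

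### 2.2 Padding estimators

Given a first-stage estimate $\widehat\Phi$, a *nuclear-norm padding* is any
$$\widetilde M\in\operatorname{argmin}\{\|M\|_*:\mathcal V(M)=\widehat\Phi\}.\tag{2}$$
A *TE padding* minimizes, over the same set,
$$\mathcal L_{\rm TE}(M)=-\sum_{j\le K}\lambda_j(M)+\gamma\sum_{j>K}\lambda_j^2(M),$$
where $\gamma>0$ and the eigenvalues are in decreasing order.

By (1), all paddings of $\widehat\Phi$ have the same trace. Also $\|M\|_*\ge\operatorname{tr}M$, with equality exactly when $M\succeq0$. Therefore, for admissible $\widehat\Phi$, the solutions of (2) are exactly its PSD paddings.

A first-stage estimate need not be admissible. We therefore also consider the *projected padding*
$$\widehat M\in\operatorname{argmin}\{\|\mathcal V(M)-\widehat\Phi\|_{\rm F}:M\succeq0\}.\tag{3}$$
This convex problem has no tuning parameter, does not require $K$, and agrees with (2) on admissible inputs. The minimum is attained: since $\|M\|_{\rm F}\le\operatorname{tr}M$ for PSD $M$, the admissible matrices form a closed convex cone.

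## 3 Theoretical Analysis

A superscript $*$ marks true values. We take $A_1^*,\dots,A_K^*$ to be linearly independent and put
$$\delta=\|\widehat\Phi-\Phi^*\|_{\rm F},\qquad 
\varrho=\min\Big\{\frac{\|A\|_{\rm F}^2}{\|A\|_{\rm op}^2}:0\ne A\in\operatorname{span}(A_1^*,\dots,A_K^*)\Big\}.$$
We call $\varrho$ the *stable rank* of the model. If the $A_k^*$ are pairwise orthogonal with $\|A_k^*\|_{\rm op}\lesssim1$ and $\|A_k^*\|_{\rm F}^2\gtrsim N$, then $\varrho\gtrsim N/K$. All results below are deterministic, so they apply to any first-stage estimator.

### 3.1 Error bounds in the Frobenius norm

**Theorem 1 (Upper bounds for the padding error).** *Suppose that $\varrho\ge10^4K^2$, and let $\widetilde M$ be any solution of (2).*

*(i) For every $\widehat\Phi$, we have $\|\widetilde M-M^*\|_{\rm F}\le12\sqrt N\,\delta$.*

*(ii) If $\widehat\Phi$ is admissible, then*
$$\|\widetilde M-M^*\|_{\rm F}\le4\delta+3\|(\widehat\Phi-\Phi^*)\operatorname{vech}(I_N)\|_2 .$$
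*The right-hand side is at most $7\sqrt s\,\delta$ if $\widehat\Phi-\Phi^*$ has at most $s$ nonzero entries in each row.*

Part (ii) is the inequality assumed by Chen, Lin and Zhu (2025), with one additional term. The next theorem shows that this term cannot be dropped.

**Theorem 2 (Lower bounds for the padding error).** *There is an absolute constant $c>0$ with the following property. Let $M^*\succeq0$ have rank $K\le N$, let $s\in\{1,\dots,N\}$, and let $\delta>0$. Then there is an admissible $\widehat\Phi$ such that $\|\widehat\Phi-\Phi^*\|_{\rm F}=\delta$, each row of $\widehat\Phi-\Phi^*$ has at most $s$ nonzero entries, and every solution of (2) satisfies*
$$\|\widetilde M-M^*\|_{\rm F}\ \ge\ \begin{cases}c\,s^{1/2}\,\delta,&s\le\log_2N,\\ c\,s^{1/20}\,\delta,&s>\log_2N.\end{cases}$$

We make three comments on Theorem 2. First, at every model covered by Theorem 1, the worst-case amplification lies between $cN^{1/20}$ and $12N^{1/2}$. For admissible inputs with $s\le\log_2N$ errors per row, its order is exactly $\sqrt s$. For large $N$, this includes the scalar model $A_1^*=\alpha I_N$.

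Second, the bound holds for every BEKK representation of $\widehat\Phi$ and for arbitrarily small $\delta$. No rule for choosing among these representations can remove it.

Third, the case $M^*=0$ is a statement about polynomials. There is a sum of squares of bilinear forms, every PSD Gram matrix of which has Frobenius norm $\gtrsim N^{1/20}$ times the Euclidean norm of the coefficients of the form.

For the TE loss, the assumed inequality fails even when $\delta=0$.

**Proposition 1 (Bias of the TE padding).** *Suppose that $\varrho>K$, and fix $\gamma>0$. Some neighbourhood of $M^*$ contains no TE padding of any input.*

When $K=1$, the condition says only that $\operatorname{rank}A_1^*\ge2$. The bias may be small, so the proposition does not conflict with good forecasting performance.

### 3.2 Error bounds in the operator norm

The coefficient matrices are read off from eigenpairs, and eigenpairs are controlled by the operator norm. In this norm the amplification is bounded.

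**Assumption 1 (Stable rank).** Either $K=1$, or $\varrho\ge64K$.

**Theorem 3 (Dimension-free stability).** *Under Assumption 1, for every $\widehat\Phi$, every solution of (3) satisfies*
$$\|\widehat M-M^*\|_{\rm op}\le19\,\delta .$$

Thus the large errors of Theorem 2 are spread over many small eigenvalues. For the usual one-component model, Theorem 3 places no condition on $A_1^*$. For $K\ge2$, the order of Assumption 1 is optimal, even for sparse models and exact data.

**Proposition 2 (Necessity of the order $K$).** *Let $K\ge2$ and $N\ge1+K(K-1)/2$. There are two $K$-component models with the same vech matrix and different Gram matrices. Both have $\varrho=K$, and their coefficient matrices have at most one nonzero entry per row.*

### 3.3 Coefficient matrices and model selection

As in Chen, Lin and Zhu (2025), take the $A_k^*$ pairwise orthogonal, and suppose that the norms $\sigma_k=\|A_k^*\|_{\rm F}$ are strictly decreasing. With $\sigma_{K+1}=0$, put
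$$\vartheta=\min_{k\le K}(\sigma_k-\sigma_{k+1}),\qquad \eta=\min_{k<K}\sigma_{k+1}^2/\sigma_k^2,$$
where $\eta=1$ if $K=1$. Let $(\widehat\lambda_k,\widehat u_k)$ be the eigenpairs of $\widehat M$. Let $\widehat A_k$ correspond to $\widehat\lambda_k^{1/2}\widehat u_k$, with the sign chosen so that $\langle\widehat u_k,a_k^*\rangle\ge0$. For $c_0>0$ and $K\le\overline K<N^2$, their ridge-type selector is
$$\widehat K=\operatorname*{argmin}_{1\le k\le\overline K}\frac{\widehat\lambda_{k+1}+c_0}{\widehat\lambda_k+c_0}.$$

**Corollary 1 (Recovery of the BEKK components).** *Under Assumption 1,*
$$\max_{k\le K}\|\widehat A_k-A_k^*\|_{\rm F}\le73\,\delta/\vartheta .$$
*Moreover, $\widehat K=K$ whenever $19\delta\le c_0<\eta\sigma_K^2/4$.*

Any high-probability bound on $\delta$ now gives counterparts of Corollary 1 and Theorem 4 of Chen, Lin and Zhu (2025). Their assumption on the padding error is replaced by a condition on the true coefficients alone. The gap enters as $\vartheta^{-1}$, where they state $\vartheta^{-1/2}$. Rescaling the coefficients shows that $\vartheta^{-1}$ is the only possible power in a deterministic bound of this form.

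## 4 Conclusion and Discussion

Padding can enlarge the Frobenius error by a power of the dimension. Under Assumption 1, the projected padding nevertheless has operator-norm error at most a constant times the first-stage error. This is enough to recover the BEKK components and their number.

Three matters are not settled here. First, when $s$ is much larger than $\log N$, the exponents $1/20$ and $1/2$ do not match. Second, Theorem 2 is a worst-case result with unoptimized constants, and it does not say that a particular first-stage estimator errs in the bad directions. Third, we do not know whether Theorem 3 holds for (2) when the input is not admissible.

---

# Supplementary Material

Section A gives notation and a definition, and Section B states the primary lemmas. Section C proves the main results, Section D proves the lemmas, and Section E records the published facts that we use.

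## A Notation and an Auxiliary Definition

The partial transpose and the partial trace of an $N^2\times N^2$ matrix are
$$M^\Gamma[iu,jv]=M[iv,ju],\qquad \operatorname{pt}(M)[i,j]=\sum_uM[iu,ju].$$
Put $\overline M=(M+M^\Gamma)/2$ and $\beta(M)=\|\operatorname{pt}(M)\|_{\rm F}$. The map $\Gamma$ is an isometric involution that preserves symmetry and the partial trace. We call $Y$ *invariant* if $Y^\Gamma=Y$, and in that case $\langle Y,M\rangle=\langle Y,\overline M\rangle$. For $R=S\otimes T$,
$$(RMR^{\rm T})^\Gamma=RM^\Gamma R^{\rm T},\qquad ((S\otimes I)M)^\Gamma=(S\otimes I)M^\Gamma.\tag{A.1}$$
Since $\langle\operatorname{pt}(M),S\rangle=\langle\overline M,S\otimes I\rangle$, we have $\beta(M)\le\sqrt N\|\overline M\|_{\rm F}$.

Let $P$ be the orthogonal projection onto the range of $M^*$, and let $Q=I-P$.

**Definition A.1 (Test triple).** A *test triple of sparsity $s$* consists of nonzero symmetric matrices $G,Y,H$ such that $G\succeq0$, $Y$ is invariant, $Y+H\succeq0$, and $\mathcal V(G)$ has at most $s$ nonzero entries per row. Its *value* is
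$$\frac{-\langle Y,G\rangle}{\|\overline G\|_{\rm F}\,\big(\|H\|_{\rm F}+2N^{-1/2}\|Y+H\|_{\rm F}\big)}.$$

## B Primary Lemmas

Lemmas B.1–B.3 lead to the upper bounds, and Lemmas B.4 and B.5 contain the constructions for Theorem 2. Lemma B.1(ii) is a standard computation in entanglement theory; compare Vidal and Tarrach (1999).

**Lemma B.1.** *(i) For symmetric $M$, $\mathcal V(M)=\mathcal V(\overline M)$ and*
$$2^{-1/2}\|\mathcal V(M)\|_{\rm F}\le\|\overline M\|_{\rm F}\le2^{1/2}\|\mathcal V(M)\|_{\rm F},\qquad \beta(M)\le2^{1/2}\|\mathcal V(M)\operatorname{vech}(I_N)\|_2 .$$

*(ii) The matrix $(aa^{\rm T})^\Gamma$ acts by $B\mapsto AB^{\rm T}A$. Its absolute value is the invariant matrix $D_a=(AA^{\rm T})^{1/2}\otimes(A^{\rm T}A)^{1/2}$, and $\|D_a\|_{\rm F}=\|a\|_2^2$.*

*(iii) If $\Delta=M_1-M_2$ with $M_1,M_2\succeq0$, then $\|\Delta\|_{\rm F}\le\sqrt2\|\overline\Delta\|_{\rm F}+\beta(M_1+M_2)$.*

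**Lemma B.2.** *(i) We have $\|\operatorname{pt}(P)\|_{\rm op}\le K/\varrho$, $\|P^\Gamma\|_{\rm op}\le K/\varrho$ and $\beta(P)\le K/\sqrt\varrho$. For $S,T\succeq0$, we have $\langle P,S\otimes T\rangle\le\operatorname{tr}(S)\operatorname{tr}(T)/\varrho$.*

*(ii) If $\Delta$ is symmetric, $Q\Delta Q\succeq0$ and $Z\succeq0$, then*
$$\langle Z,\Delta\rangle\ge-2\|ZP\|_{\rm F}\min\{\|\Delta\|_{\rm F},\sqrt K\|\Delta\|_{\rm op}\}.$$

**Lemma B.3.** *If a symmetric $\Delta$ is nonnegative, as a quadratic form, on some hyperplane, then $\|\Delta\|_*\le11\|\overline\Delta\|_*$.*

**Lemma B.4.** *For $2\le s\le\log_2N$, there is a test triple of sparsity $s$ with value at least $\sqrt s/6$.*

**Lemma B.5.** *There is an absolute constant $s_0$ such that, for $s_0\le s\le N$, there is a test triple of sparsity $s$ with value $\gtrsim s^{1/20}$.*

## C Proofs of Main Results

**Proof of Theorem 1.** Let $\Delta=\widetilde M-M^*$, which we may assume is nonzero, and let $\zeta=K/\sqrt\varrho\le1/100$. Write $\widetilde M=M_+-M_-$ for the positive and negative parts, and put $\Delta'=M_+-M^*$. The matrix $M_+$ is the projection of $\widetilde M$ onto the PSD cone, and this cone contains $M^*$. Hence $\|M_-\|_{\rm F}$ and $\|\Delta'\|_{\rm F}$ are both at most $\|\Delta\|_{\rm F}$.

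Let $C=P\Delta'(I-P/2)$. Then $\|C\|_{\rm F}\le\|\Delta\|_{\rm F}$ and $\Delta'=QM_+Q+PC+C^{\rm T}P$. With $t=\|\Delta\|_{\rm F}/\sqrt\zeta$, set
$$M_2=M_-+tP+t^{-1}C^{\rm T}C,\qquad M_1=\Delta+M_2=QM_+Q+t^{-1}(tP+C)^{\rm T}(tP+C).$$
Both matrices are PSD. Since $\beta(P)\le\zeta$ and $\beta(C^{\rm T}C)\le\operatorname{tr}(C^{\rm T}C)$, we get $\beta(M_2)\le\beta(M_-)+2\sqrt\zeta\|\Delta\|_{\rm F}$. Lemma B.1(iii), applied with $M_1+M_2=\Delta+2M_2$, now gives
$$0.6\,\|\Delta\|_{\rm F}\le\sqrt2\|\overline\Delta\|_{\rm F}+\beta(\Delta)+2\beta(M_-).\tag{C.1}$$
If $\widehat\Phi$ is admissible, then $M_-=0$, and the first bound in (ii) follows from Lemma B.1(i). The sparse bound follows from the Cauchy–Schwarz inequality in each row.

For (i), we must bound $\beta(M_-)$. The paddings of $\widehat\Phi$ form a translate of the space of symmetric $W$ with $\overline W=0$. By optimality in (2), the nuclear norm has a subgradient at $\widetilde M$ orthogonal to this space. Thus there is a symmetric invariant $Y$ with $\|Y\|_{\rm op}\le1$ and $\langle Y,\widetilde M\rangle=\|\widetilde M\|_*$.

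The matrix $Z=(I-Y)/2$ is then invariant, with $0\preceq Z\preceq I$ and $Z\widetilde M=-M_-$. Since $\widetilde MQ=\Delta Q$,
$$M_-=M_-P-Z\Delta Q=(M_-+Z\Delta)P-Z\Delta .$$
Let $S$ be symmetric with $\|S\|_{\rm F}=1$. By (A.1), $(S\otimes I)Z$ is invariant, so $|\operatorname{tr}((S\otimes I)Z\Delta)|\le\sqrt N\|\overline\Delta\|_{\rm F}$. By Lemma B.2(i), $\|P(S\otimes I)\|_{\rm F}^2=\langle\operatorname{pt}(P),S^2\rangle\le\zeta^2$. Maximizing $\langle M_-,S\otimes I\rangle$ over $S$ yields
$$\beta(M_-)\le\sqrt N\|\overline\Delta\|_{\rm F}+2\zeta\|\Delta\|_{\rm F}.$$
Substitution in (C.1) gives $0.56\|\Delta\|_{\rm F}\le(\sqrt2+3\sqrt N)\|\overline\Delta\|_{\rm F}$. Since $\|\overline\Delta\|_{\rm F}\le\sqrt2\delta$, part (i) follows. ∎

**Proof of Theorem 2.** Every padding has error at least $\delta/\sqrt2$, by Lemma B.1(i). For bounded $s$, it is therefore enough to increase one diagonal entry of $M^*$ by $\delta$ and apply $\mathcal V$.

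Otherwise, take the test triple from Lemma B.4 or Lemma B.5, and put $Z=Y+H$. Let $O=O_1\otimes O_2$, where $O_1,O_2$ are independent uniform signed permutation matrices. Then $\mathbb E(OZ^2O^{\rm T})=N^{-2}\|Z\|_{\rm F}^2I$. Hence some choice of $O$ satisfies
$$\|OZO^{\rm T}P\|_{\rm F}^2\le KN^{-2}\|Z\|_{\rm F}^2\le N^{-1}\|Z\|_{\rm F}^2 .$$
By (A.1), conjugation by $O$ preserves test triples, their sparsity and their value. We may thus assume that $\|ZP\|_{\rm F}\le N^{-1/2}\|Z\|_{\rm F}$.

Set $\widehat\Phi=\mathcal V(M^*+hG)$, with $h>0$ chosen so that the error is $\delta$. This is possible because $\operatorname{tr}G>0$, and Lemma B.1(i) gives $\delta\le\sqrt2h\|\overline G\|_{\rm F}$. The input is admissible, so every solution $\widetilde M$ of (2) is PSD. Therefore $\Delta=\widetilde M-M^*$ satisfies $Q\Delta Q\succeq0$ and $\overline\Delta=h\overline G$. By the invariance of $Y$ and Lemma B.2(ii),
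$$-h\langle Y,G\rangle=\langle H,\Delta\rangle-\langle Z,\Delta\rangle\le\big(\|H\|_{\rm F}+2N^{-1/2}\|Z\|_{\rm F}\big)\|\Delta\|_{\rm F}.$$
Thus $\|\Delta\|_{\rm F}/\delta$ is at least $2^{-1/2}$ times the value of the triple. ∎

**Proof of Proposition 1.** Let $W=P-P^\Gamma$. Then $\mathcal V(W)=0$ and $\langle P,W\rangle=\|W\|_{\rm F}^2/2$. Also $W\ne0$, because $\|P^\Gamma\|_{\rm op}<1$ by Lemma B.2(i). Ky Fan's maximum principle and the Hoffman–Wielandt inequality give
$$\sum_{j\le K}\lambda_j(M^*+hW)\ge\operatorname{tr}M^*+\tfrac h2\|W\|_{\rm F}^2,\qquad\sum_{j>K}\lambda_j^2(M^*+hW)\le h^2\|W\|_{\rm F}^2 .$$
For $h=1/(4\gamma)$, it follows that $\mathcal L_{\rm TE}(M+hW)<\mathcal L_{\rm TE}(M)$ at $M=M^*$. By continuity, this inequality holds for all $M$ near $M^*$. No such $M$ is a TE padding of $\mathcal V(M)$. ∎

**Proof of Theorem 3.** Let $\Delta=\widehat M-M^*$, so that $Q\Delta Q\succeq0$. Projection onto the admissible cone is nonexpansive and fixes $\Phi^*$. Hence $\|\mathcal V(\Delta)\|_{\rm F}\le\delta$ and $\|\overline\Delta\|_{\rm F}\le\sqrt2\delta$. It suffices to prove $\|\Delta\|_{\rm op}\le13\|\overline\Delta\|_{\rm F}$. Fix a unit vector $a$.

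*Case $\varrho\ge64K$.* By Lemma B.1(ii), the matrices $Z_\pm=D_a\pm(aa^{\rm T})^\Gamma$ are PSD. Both summands have square $AA^{\rm T}\otimes A^{\rm T}A$, so Lemma B.2(i) gives $\|Z_\pm P\|_{\rm F}\le2/\sqrt\varrho$. Lemma B.2(ii) then gives $\langle Z_\pm,\Delta\rangle\ge-\|\Delta\|_{\rm op}/2$. The matrices $Z_\pm\pm aa^{\rm T}$ are invariant and have Frobenius norm at most $3$. Therefore
$$\pm a^{\rm T}\Delta a=\langle Z_\pm\pm aa^{\rm T},\overline\Delta\rangle-\langle Z_\pm,\Delta\rangle\le3\|\overline\Delta\|_{\rm F}+\tfrac12\|\Delta\|_{\rm op}.$$
Maximizing over $a$ and the sign gives $\|\Delta\|_{\rm op}\le6\|\overline\Delta\|_{\rm F}$.

*Case $K=1$.* Let $R=D_a^{1/2}$, which is a Kronecker product. The form $R\Delta R$ is nonnegative on the vectors orthogonal to $Ra_1^*$. By Lemma B.3, (A.1) and Hölder's inequality for Schatten norms,
$$\|R\Delta R\|_*\le11\|R\overline\Delta R\|_*\le11\|D_a\|_{\rm F}\|\overline\Delta\|_{\rm F}=11\|\overline\Delta\|_{\rm F}.$$
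We have $(aa^{\rm T})^\Gamma=RJR$, where $J$ is the matrix sign of $(aa^{\rm T})^\Gamma$ and $\|J\|_{\rm op}\le1$. Hence
$$|a^{\rm T}\Delta a|=|2a^{\rm T}\overline\Delta a-\langle J,R\Delta R\rangle|\le13\|\overline\Delta\|_{\rm F}.\qquad∎$$

**Proof of Proposition 2.** Write the first $1+K(K-1)/2$ coordinates of $r$ as $t$ and $(b_{ij})_{i<j\le K}$. Let $B$ be the skew-symmetric matrix with upper entries $b_{ij}$. Define
$$A_k^\pm r=(tI_K\pm B)e_k\in\mathbb R^K\subset\mathbb R^N,\qquad k=1,\dots,K.$$
Each row of $A_k^\pm$ has at most one nonzero entry. For both signs, $\sum_kA_k^\pm rr^{\rm T}A_k^{\pm\rm T}=t^2I_K+BB^{\rm T}$, so the vech matrices agree. The Gram entry indexed by $(1,t)$ and $(2,b_{12})$ equals $\mp1$, so the Gram matrices differ. Finally, for $A=\sum_kw_kA_k^\pm$ and $x\in\mathbb R^K$, Lagrange's identity gives
$$\|A^{\rm T}x\|_2^2=(x^{\rm T}w)^2+\sum_{i<j}(x_iw_j-x_jw_i)^2=\|x\|_2^2\|w\|_2^2 .$$
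For $w\ne0$, the matrix $A$ thus has exactly $K$ nonzero singular values, all equal. Hence $\varrho=K$. ∎

**Proof of Corollary 1.** Put $\epsilon=19\delta$. By Theorem 3 and Weyl's inequality, $|\widehat\lambda_k-\sigma_k^2|\le\epsilon$ for all $k$, where $\sigma_k=0$ for $k>K$. For $k\le K$, the eigenvalue $\sigma_k^2$ is separated from its neighbours by at least $\vartheta\sigma_k$, and $\sigma_k\ge\vartheta$. Lemma E.3 gives
$$\|\widehat A_k-A_k^*\|_{\rm F}\le|\widehat\lambda_k^{1/2}-\sigma_k|+\sigma_k\|\widehat u_k-a_k^*/\sigma_k\|_2\le(1+2^{3/2})\epsilon/\vartheta\le73\delta/\vartheta .$$
Now let $\epsilon\le c_0<\eta\sigma_K^2/4$. At $k=K$, the ratio defining $\widehat K$ is at most $2c_0/\sigma_K^2<\eta/2$. For $k<K$, it is at least $\sigma_{k+1}^2/(\sigma_k^2+2c_0)\ge\eta/2$. For $k>K$, it is at least $1/2$, because $\widehat M\succeq0$. ∎

## D Proofs of Primary Lemmas

**Proof of Lemma B.1.** (i) The entry $\overline M[iu,jv]$ is unchanged by swapping $i,j$ or by swapping $u,v$. It occurs $1$, $2$, $2$ or $4$ times in $\overline M$ in the respective cases $(i=j,u=v)$, $(i>j,u=v)$, $(i=j,u>v)$ and $(i>j,u>v)$. In $\mathcal V(M)$ it occurs once, multiplied by $1$, $1$, $2$ or $2$. This proves the norm comparison. The bound on $\beta$ follows from $\mathcal V(M)\operatorname{vech}(I_N)=\operatorname{vech}(\operatorname{pt}(M))$.

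(ii) The action follows from $(aa^{\rm T})^\Gamma[iu,jv]=A[i,v]A[j,u]$. Applying it twice gives $B\mapsto AA^{\rm T}BA^{\rm T}A$, which is $D_a^2$. The other claims follow from the form of $D_a$.

(iii) By (ii),
$$|\langle bb^{\rm T},(aa^{\rm T})^\Gamma\rangle|=|\operatorname{tr}((B^{\rm T}A)^2)|\le\|B^{\rm T}A\|_{\rm F}^2=\langle\operatorname{pt}(bb^{\rm T}),\operatorname{pt}(aa^{\rm T})\rangle .$$
Summing over rank-one decompositions of $M_1$ and $M_2$ gives $|\langle\Delta,\Delta^\Gamma\rangle|\le\beta(M_1+M_2)^2$. It remains to use the identity
$$\|\Delta\|_{\rm F}^2=2\|\overline\Delta\|_{\rm F}^2-\langle\Delta,\Delta^\Gamma\rangle.\tag{D.1}$$
∎

**Proof of Lemma B.2.** (i) Let $U_1,\dots,U_K$ be an orthonormal basis of the span of the $A_k^*$, so that $\|U_k\|_{\rm op}^2\le1/\varrho$. We have $\operatorname{pt}(P)=\sum_kU_kU_k^{\rm T}$ and $\|(u_ku_k^{\rm T})^\Gamma\|_{\rm op}=\|U_k\|_{\rm op}^2$. The first three bounds follow from the triangle inequality.

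For unit vectors $x,y$, the quantity $\|P(x\otimes y)\|_2$ is the maximum of $x^{\rm T}Ay$ over $A$ in the span with $\|A\|_{\rm F}=1$. It is therefore at most $\varrho^{-1/2}$. Diagonalizing $S$ and $T$ gives the last bound.

(ii) Write $\Delta=Q\Delta Q+P\Delta+Q\Delta P$. The first term has nonnegative inner product with $Z$. Each of the other two has inner product at most $\|ZP\|_{\rm F}\|\Delta P\|_{\rm F}$ in absolute value. Finally, $\|\Delta P\|_{\rm F}\le\min\{\|\Delta\|_{\rm F},\sqrt K\|\Delta\|_{\rm op}\}$. ∎

**Proof of Lemma B.3.** Let $a$ be a unit normal of the hyperplane, and put $Q_a=I-aa^{\rm T}$. Define
$$T=\tfrac12(AA^{\rm T}\otimes I+I\otimes A^{\rm T}A),\qquad Z=I+T-aa^{\rm T}-(aa^{\rm T})^\Gamma .$$
The arithmetic–geometric mean inequality and Lemma B.1(ii) give $\pm(aa^{\rm T})^\Gamma\preceq D_a\preceq T\preceq I$. Hence $Q_a\preceq Z\preceq3I$. Both $T$ and $(aa^{\rm T})^\Gamma$ send $A$ to $AA^{\rm T}A$, so $Za=0$. As $Z$ is invariant, the PSD matrix $\Delta_0=Q_a\Delta Q_a$ satisfies
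$$\operatorname{tr}\Delta_0\le\langle Z,\Delta_0\rangle=\langle Z,\Delta\rangle=\langle Z,\overline\Delta\rangle\le3\|\overline\Delta\|_* .$$

The remainder has the form $X=\Delta-\Delta_0=ab^{\rm T}+ba^{\rm T}$. Direct expansion gives
$$\langle X,X^\Gamma\rangle=2\|AB^{\rm T}\|_{\rm F}^2+2\|A^{\rm T}B\|_{\rm F}^2\ge0 .$$
By (D.1), $\|X\|_{\rm F}\le\sqrt2\|\overline X\|_{\rm F}$. Since $X$ has rank at most two,
$$\|X\|_*\le2\|\overline X\|_{\rm F}\le2(\|\overline\Delta\|_*+\operatorname{tr}\Delta_0)\le8\|\overline\Delta\|_* .$$
Adding the bounds for $\Delta_0$ and $X$ proves the lemma. ∎

In the next two proofs, matrices defined on $\mathbb R^{n}\otimes\mathbb R^{n'}$ with $n,n'\le N$ are extended by zero. This extension commutes with $\Gamma$.

**Proof of Lemma B.4.** Let $n=2^{s-1}$ and $E_1=I_n$. For $2\le u\le s$, let
$$E_u=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(u-2)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(s-u)}.$$
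These $s-1$ matrices are pairwise anticommuting symmetric involutions with zero diagonal, of the kind used in the Hurwitz–Radon construction. On $\mathbb R^n\otimes\mathbb R^s$, put $X=\sum_{u\ge2}E_u\otimes(e_1e_u^{\rm T}+e_ue_1^{\rm T})$ and
$$G=\sum_{u,v}E_uE_v\otimes e_ue_v^{\rm T},\qquad Y=(s-2)I_n\otimes e_1e_1^{\rm T}-X,\qquad H=G/s .$$
The matrix $Y$ is invariant. Anticommutation gives $\overline G=I+X$. Hence $\|\overline G\|_{\rm F}^2=(3s-2)n$, and $\mathcal V(G)$ has at most $s$ nonzero entries per row.

Conjugate by the orthogonal matrix $\sum_uE_u\otimes e_ue_u^{\rm T}$. This turns $G$ into $I_n\otimes\mathbf 1\mathbf 1^{\rm T}$ and $Y$ into $I_n\otimes(\Lambda-I_s)$, where $\Lambda$ is the Laplacian of the star with centre $1$. The eigenvalues of $\Lambda$ are $0$, with eigenvector $\mathbf 1$, then $1$ with multiplicity $s-2$, and $s$. Consequently $G\succeq0$, $Y+H\succeq0$, and
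$$\langle Y,G\rangle=-sn,\qquad\|H\|_{\rm F}=\sqrt n,\qquad\|Y+H\|_{\rm F}=(s-1)\sqrt n .$$
The value is at least $\sqrt{s/3}\,/(1+2s/\sqrt N)$. Since $s\le\log_2N\le1.1\sqrt N$, this is at least $\sqrt s/6$. ∎

**Proof of Lemma B.5.** For a power of two $q$, put $L=\lceil\log_{4/3}(4q^4)\rceil$ and $n=2^L$. Then $q\le n\lesssim q^{9.64}$. Take the largest $q$ with $n\le s$. Then $q\gtrsim s^{1/9.64}$, and $q$ is large when $s_0$ is large. It suffices to construct a test triple on $\mathbb R^n\otimes\mathbb R^n$ with sparsity $n$ and value $\gtrsim\sqrt{q/\ln q}$. Write $\tau=n^{-2}\operatorname{tr}$.

*Step 1: commuting matrices with PSD partial transposes.* Let $\phi:\mathbb F_q^4\to\mathbb F_2^L$ be a uniformly random additive map, and let $|\cdot|$ denote Hamming weight. For $t\ne0$, we have $\mathbb E\,2^{-|\phi(t)|}=(3/4)^L\le1/(4q^4)$. We can therefore fix $\phi$ so that
$$\sum_{t\ne0}2^{-|\phi(t)|}\le\tfrac14.\tag{D.2}$$

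Let $F$ be the swap $x\otimes y\mapsto y\otimes x$ on $\mathbb R^2\otimes\mathbb R^2$. Then $F^\Gamma=\omega\omega^{\rm T}$ with $\omega=e_1\otimes e_1+e_2\otimes e_2$. Each of $F$, $F^\Gamma$ and $FF^\Gamma$ has trace $2$. Identify $\mathbb R^n$ with $(\mathbb R^2)^{\otimes L}$. Let $F_t$ swap the $l$-th factors of the two copies of $\mathbb R^n$ for every $l$ with $\phi(t)_l=1$. Computing factor by factor gives
$$F_tF_{t'}=F_{t+t'},\quad F_t^\Gamma\succeq0,\quad\tau(F_t)=\tau(F_t^\Gamma)=2^{-|\phi(t)|},\quad0\le\tau(F_t^\Gamma F_{t'})\le2^{-|\phi(t')|}.\tag{D.3}$$

For $\xi\in\mathbb F_q^4$, let $\chi_\xi(t)=(-1)^{\operatorname{Tr}(\xi\cdot t)}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace. The matrices $\Pi_\xi=q^{-4}\sum_t\chi_\xi(t)F_t$ are mutually orthogonal projections with sum $I$. They satisfy $F_t=\sum_\xi\chi_\xi(t)\Pi_\xi$, and (D.2) gives $\tau(\Pi_\xi)\le\frac54q^{-4}$. For a set $\mathcal U\subset\mathbb F_q^4$, write $F_{\mathcal U}=\sum_{t\in\mathcal U}F_t$.

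*Step 2: a sum of these matrices that is almost negative.* Let $\mathcal S$ be the set of nonzero vectors on the $q^2+1$ lines of Lemma E.1, so that $|\mathcal S|=(q^2+1)(q-1)$. If $\xi$ is orthogonal to $n_\xi$ of these lines, then $\sum_{t\in\mathcal S}\chi_\xi(t)=qn_\xi-q^2-1$. Here $n_0=q^2+1$, and $n_\xi\in\{1,q+1\}$ for $\xi\ne0$. Let $\Pi$ be the sum of the $\Pi_\xi$ with $n_\xi=1$. Then
$$F_{\mathcal S}=B-q^2\Pi,\qquad B=(q-1)I+q^2(q-1)\Pi_0\succeq0.\tag{D.4}$$
There are $(q^2+1)(q-1)\le q^3$ vectors $\xi$ with $n_\xi=1$. The bound on $\tau(\Pi_\xi)$ thus gives
$$\tau(\Pi)\le\tfrac5{4q},\qquad\tau(B)\le q,\qquad\|B\|_{\rm F}\le3qn.\tag{D.5}$$

*Step 3: the test triple.* By (D.4), the PSD matrix $q^2\Pi+F_{\mathcal S}^\Gamma$ has the same vech matrix as the much smaller matrix $B$. We now delete a few terms so that no small PSD padding remains.

Put $m=64q^2\ln q$, $\theta=32q\ln q$ and $p=m/|\mathcal S|$. For large $q$, we have $p\le1$. Include each element of $\mathcal S$ in a set $\mathcal T$ independently with probability $p$. For each $\xi$, Lemma E.2 gives
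$$\mathbb P\Big(\Big|\sum_{t\in\mathcal T}\chi_\xi(t)-p\sum_{t\in\mathcal S}\chi_\xi(t)\Big|>\theta\Big)\le2\exp\Big(-\frac{3\theta^2}{8m}\Big)=2q^{-6}.$$
By a union bound over the $q^4$ values of $\xi$, we can fix $\mathcal T$ so that
$$\|F_{\mathcal T}-pF_{\mathcal S}\|_{\rm op}\le\theta,\qquad\big||\mathcal T|-m\big|\le\theta.\tag{D.6}$$
Define
$$G=q^2\Pi+F_{\mathcal S\setminus\mathcal T}^\Gamma,\qquad Y=F_{\mathcal T}+F_{\mathcal T}^\Gamma+\theta I,\qquad H=pq^2\Pi .$$
Then $G\succeq0$ and $Y$ is invariant. By (D.3), (D.4) and (D.6),
$$Y+H\succeq pF_{\mathcal S}+pq^2\Pi=pB\succeq0,\qquad\overline G=\overline{B-F_{\mathcal T}} .$$

Index the coordinates of $\mathbb R^n$ by $\mathbb F_2^L$. The entry $[iu,jv]$ of $F_t$ or $F_t^\Gamma$ vanishes unless $u+v=i+j$. Since $G$ is a linear combination of these matrices, $\mathcal V(G)$ has at most $n$ nonzero entries per row. Hence $(G,Y,H)$ is a test triple of sparsity $n$.

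*Step 4: its value.* By (D.2) and (D.3),
$$|\mathcal T|\le\tau(F_{\mathcal T}^2)\le\tfrac54|\mathcal T|,\qquad\tau(YF_{\mathcal T})\ge\tau(F_{\mathcal T}^2).\tag{D.7}$$
Write $B=(q-1)I+q^{-2}(q-1)\sum_{t'}F_{t'}$. Then (D.2) and (D.3) show that each of $\tau(F_{\mathcal T}B)$ and $\tau(F_{\mathcal T}^\Gamma B)$ is at most $q/4+5|\mathcal T|/(4q)$. Also $\theta\tau(B)\le\theta q=m/2$. Using the invariance of $Y$ and (D.6), we obtain, for large $q$,
$$\tau(YG)=\tau(YB)-\tau(YF_{\mathcal T})\le\frac m2+\frac q2+\frac{5|\mathcal T|}{2q}-|\mathcal T|\le-\frac m4 .$$
Thus $-\langle Y,G\rangle\ge16n^2q^2\ln q$. From (D.5)–(D.7) and $p\lesssim(\ln q)/q$,
$$\|\overline G\|_{\rm F}\lesssim nq\sqrt{\ln q},\qquad\|H\|_{\rm F}\lesssim n\sqrt q\ln q,\qquad\|Y+H\|_{\rm F}\lesssim nq\ln q .$$
Since $N\ge q$, the value of the triple is
$$\gtrsim\frac{n^2q^2\ln q}{nq\sqrt{\ln q}\cdot n\sqrt q\ln q}=\sqrt{\frac q{\ln q}}\gtrsim s^{1/20}.\qquad∎$$

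## E Technical Lemmas

Lemma E.1 describes the elliptic quadric in projective three-space (Hirschfeld, 1985). Lemma E.2 is Bernstein's inequality. Lemma E.3 is Corollary 1 of Yu, Wang and Samworth (2015).

**Lemma E.1 (Elliptic quadric).** *For every prime power $q$, there are $q^2+1$ lines through the origin of $\mathbb F_q^4$ with the following property. Exactly $q^2+1$ three-dimensional subspaces contain just one of these lines, and every other three-dimensional subspace contains $q+1$ of them.*

**Lemma E.2 (Bernstein's inequality).** *Let $X_t$ be independent centred random variables with $|X_t|\le1$ and $\sum_t\mathbb EX_t^2\le m$. Then, for $\theta>0$,*
$$\mathbb P\Big(\Big|\sum_tX_t\Big|>\theta\Big)\le2\exp\Big(-\frac{\theta^2}{2m+2\theta/3}\Big).$$

**Lemma E.3 (A variant of the Davis–Kahan theorem).** *Let $M$ and $\widehat M$ be symmetric. Let $u$ and $\widehat u$ be unit eigenvectors for their $k$-th largest eigenvalues, with $\widehat u^{\rm T}u\ge0$. If the $k$-th eigenvalue of $M$ differs from its neighbours by at least $g>0$, then $\|\widehat u-u\|_2\le2^{3/2}\|\widehat M-M\|_{\rm op}/g$.*
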